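# GAP FUNCTIONS FOR UPPER SEMICONTINUOUS, DIAGONALLY MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems *(EP)* on a compact convex subset of $\mathbb R^n$, with a bifunction which is convex in the second variable and only upper semicontinuous in the first. Under the concavity-type condition of Castellani and Pappalardo, and with a strongly convex auxiliary term, we show that their descent theorem holds when the modulus of continuity is $o(s^{2/3})$ and can fail when it is $O(s^{2/3})$. We then pass to a Lipschitz envelope with the same solutions. For its gap functions we prove the descent theorem with no further regularity, under a weaker condition called diagonal monotonicity. Under the same condition, a deterministic method reduces the new gap to $\varepsilon$ with $O(\varepsilon^{-4}\log^5(1/\varepsilon))$ projections and directional subgradients. The constant depends only on the diameter of the set and on a bound for the subgradients.

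*Mathematics Subject Classification*: 90C33, 90C30, 49M37.
*Key words and phrases*: Equilibrium problems, Gap functions, Descent directions, Upper semicontinuity.

## 1. Introduction

Optimization problems, variational inequalities and noncooperative games all fit the format (see [7])

$$(EP)\qquad \text{find }\ \bar x\in C\ \text{ s.t. }\ f(\bar x,y)\ge 0,\qquad \forall y\in C.$$

Here $C\subseteq\mathbb R^n$ is compact and convex, with diameter $R>0$, and $f$ belongs to

$$\begin{aligned}\mathcal U=\{f:C\times\mathbb R^n\to\mathbb R\ :\ &f(\cdot,y)\text{ is upper semicontinuous for all }y\in\mathbb R^n,\\ &f(x,\cdot)\text{ is convex and }f(x,x)=0\text{ for all }x\in C\}.\end{aligned}$$

Descent on gap functions was developed for $\mathcal C^1$ bifunctions in [4, 14]. The device of decreasing a regularization parameter was used for variational inequalities in [17]. Castellani and Pappalardo [8] considered directionally differentiable bifunctions, and Bigi, Pappalardo and Passacantando [5] obtained descent methods for locally Lipschitz ones. These two papers are the closest to ours. Recent work treats smooth strongly monotone equilibrium problems [2] and monotone games with Lipschitz coupling [13]. The usual monotonicity assumptions are compared in [6].

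We write $D_xf(x,y;u)$ and $D_yf(x,y;u)$ for the partial directional derivatives, and $\partial_yf(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. A vector $d$ is a *descent direction* for $\varphi$ at $x$ if

$$D^+\varphi(x;d)=\limsup_{t\to0^+}\frac{\varphi(x+td)-\varphi(x)}{t}<0.$$

We fix a $\mathcal C^1$ bifunction $h\ge0$ on $\mathbb R^n\times\mathbb R^n$ such that $h(x,\cdot)$ is strictly convex, $h(x,x)=0$ and $\nabla_yh(x,x)=0$ for all $x\in C$. We put

$$H=\max_{x,y\in C}h(x,y)+\max_{x,y\in C}|\langle\nabla_xh(x,y),y-x\rangle|.$$

For $\alpha\ge0$ let

$$\varphi_\alpha(x)=-\min_{y\in C}\{f(x,y)+\alpha h(x,y)\}.$$

When $\alpha>0$, the unique minimizer is denoted by $y_\alpha(x)$. We recall two standard facts.

**Theorem 1.1.** *Let $f\in\mathcal U$. Then*

(*i*) *$f$ is jointly upper semicontinuous, and there is $G>0$ such that $\|v\|\le G$ for all $v\in\partial_yf(x,y)$ and $x,y\in C$;*

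(*ii*) *each $\varphi_\alpha$ is a gap function: it is nonnegative on $C$ and vanishes exactly at the solutions of (EP).*

*Proof.* If $P$ is a polytope, then $f$ is bounded above on $C\times P$, by convexity and by upper semicontinuity at the vertices. Since $f(x,y)\ge-f(x,2x-y)$, it follows that $f$ is bounded on bounded sets. Hence the convex functions $f(x,\cdot)$ are Lipschitz on bounded sets, uniformly in $x\in C$. This gives (*i*).

The choice $y=x$ gives $\varphi_\alpha(x)\ge0$, with equality at solutions. If $f(x,y)<0$, then $(f+\alpha h)(x,x+s(y-x))\le sf(x,y)+o(s)$ is negative for small $s>0$. This gives (*ii*). ■

Let $\mathcal A$ be the class used in [8]. It consists of the bifunctions on $\mathbb R^n\times\mathbb R^n$ such that $f(\cdot,y)$ is directionally differentiable, $f(x,\cdot)$ is convex and $f(x,x)=0$, for all $x,y\in C$. The main result of that paper [8, Theorem 4.2] assumes $f\in\mathcal A$, the concavity-type condition

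$$f(x,y)+D_xf(x,y;y-x)\ge0,\qquad\forall x,y\in C,\tag{1}$$

and an interchange of limits, which for continuous $f$ reads

$$y\mapsto D_xf(x,y;y-x)\ \text{ is continuous on }C,\qquad\forall x\in C.\tag{2}$$

It asserts that, if $x$ is not a solution, then $y_\alpha(x)-x$ is a descent direction for $\varphi_\alpha$ for all small $\alpha$.

Section 2 finds the modulus of continuity which this assertion needs, and shows that without such an assumption it is false. Section 3 constructs a modified gap function. Our main result, Theorem 4.2, proves descent for that function with an explicit range of $\alpha$. It requires neither (2), nor differentiability, nor continuity in $x$, and it replaces (1) by a weaker condition. For Lipschitz bifunctions satisfying (1), the modified function can be taken equal to $\varphi_\alpha$. Section 5 gives a solution method with a dimension-free complexity bound.

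## 2. Hölder Continuous Equilibrium Problems

We begin by writing (1) without derivatives.

**Definition 2.1.** A bifunction $f$ is called *star-concave* on $C$ if

$$f(x+t(y-x),y)\ge(1-t)f(x,y),\qquad\forall x,y\in C,\ t\in[0,1].\tag{3}$$

**Theorem 2.1.** *A bifunction $f\in\mathcal A$ satisfies (1) if and only if it is star-concave.*

*Proof.* Differentiating (3) at $t=0$ gives (1). Conversely, put $x_t=x+t(y-x)$. The function $f(x_t,y)/(1-t)$ is continuous on $[0,1)$, and its right derivative is

$$\frac{f(x_t,y)+D_xf(x_t,y;y-x_t)}{(1-t)^2}\ge0.$$

Hence it is nondecreasing. The case $t=1$ of (3) is trivial. ■

We say that $f$ has *modulus* $\omega$ if $\omega$ is nondecreasing and $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for all $x,x',y\in C$. Case (*a*) below belongs to the Lipschitz setting already studied in [5]. We include it because Section 4 relies on it.

**Theorem 2.2.** *Let $f\in\mathcal U$ be star-concave with modulus $\omega$. Suppose that, as $s\to0^+$, either*

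(*a*) *$\omega(s)=O(s)$, or*

(*b*) *$\omega(s)=o(s^{2/3})$ and $h(x,\cdot)$ is strongly convex for all $x\in C$.*

*Then*

$$D^+\varphi_\alpha(x;y_\alpha(x)-x)\le-\varphi_0(x)+\alpha H,\qquad\forall x\in C,\ \alpha>0.\tag{4}$$

*Proof.* Put $F=f+\alpha h$, $d=y_\alpha(x)-x$, $x_t=x+td$, $w_t=y_\alpha(x_t)$ and $r_t=\|w_t-w_0\|$. Since $F$ is continuous on $C\times C$ and the minimizer is unique, $r_t\to0$.

The distance between $x_t$ and $x+t(w_t-x)$ is $tr_t$. Hence (3) gives

$$f(x_t,w_t)\ge(1-t)f(x,w_t)-\omega(tr_t).$$

Moreover $h(x_t,w_t)=h(x,w_t)+t\langle\nabla_xh(x,w_0),d\rangle+o(t)$. Therefore

$$\varphi_\alpha(x_t)-\varphi_\alpha(x)\le t\,[f(x,w_0)-\alpha\langle\nabla_xh(x,w_0),d\rangle]+E_t+o(t),$$

where $E_t=\omega(tr_t)-[F(x,w_t)-F(x,w_0)]$. Since $f(x,w_0)\le F(x,w_0)\le-\varphi_0(x)+\alpha\max_{C\times C}h$, it suffices to prove that $\limsup E_t/t\le0$.

In case (*a*) we have $E_t\le\omega(tr_t)=o(t)$. In case (*b*) there is $c>0$ such that, for every $\eta>0$ and all small $t$,

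$$E_t\le\eta(tr_t)^{2/3}-cr_t^2.$$

The right side is positive only if $r_t^{2/3}<(\eta/c)^{1/2}t^{1/3}$. Thus $E_t\le\eta^{3/2}c^{-1/2}t$, and $\eta$ is arbitrary. ■

In (*b*) the symbol $o$ cannot be replaced by $O$.

**Theorem 2.3.** *Let $C=[0,1]^2$ and $h(x,y)=\frac12\|y-x\|^2$. There is a continuous $f\in\mathcal A$, with modulus $O(s^{2/3})$ and satisfying (1) and (2), such that $0$ does not solve (EP) and*

$$\varphi_\alpha(t\,y_\alpha(0))\ge\varphi_\alpha(0)+t-2t^2,\qquad\forall\alpha\in(0,1],\ t\in(0,1).$$

*Proof.* Write $u^+=\max\{u,0\}$ and define

$$M(u,v)=\min_{\theta\in[0,1]}\{\theta^2u^++(1-\theta)^2v\}=\begin{cases}uv/(u+v)&\text{if }u,v>0,\\ \min\{v,0\}&\text{otherwise.}\end{cases}$$

This function is positively homogeneous, directionally differentiable and 1-Lipschitz in each variable. It satisfies $M^+\le|u|$ and $vM\ge M^2$.

For $x=(a,b)\in C$ put $p(x)=(\sqrt a-4b/a)^+$ if $a>0$, and $p(x)=0$ if $a=0$. With $e=y-x$, set

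$$f(x,y)=\langle x,e\rangle-e_1-6\,\big[p(x)M(\sqrt a\,e_1,e_2)+\min\{e_1,0\}\big].$$

For $x\notin C$, replace $x$ by its projection onto $C$. Since $0\le p\le\sqrt a$, the bifunction is continuous, and clearly $f(x,x)=0$ on $C$. The bracket equals

$$\min_{\theta\in[0,1]}\big\{\min\{\theta^2p(x)\sqrt a\,e_1,\ e_1\}+(1-\theta)^2p(x)e_2\big\},$$

so $f(x,\cdot)$ is convex.

*Regularity.* Fix $y\in C$ and put $P(x)=p(x)M(\sqrt a\,e_1,e_2)$. The projection onto $C$ is piecewise affine, so it suffices to examine $P$ on $C$ along feasible directions.

Directional differentiability is clear for $a>0$, and $p$ vanishes near $(0,b)$ if $b>0$. At the origin, $p$ vanishes on an initial part of every feasible ray with positive second component. Along $(1,0)$, the quotient $P(t,0)/t$ tends to $y_1$ if $y_1,y_2>0$, and is zero otherwise. Hence $f\in\mathcal A$.

Where $p>0$ we have $b<a^{3/2}/4$, and so $|M|\le\sqrt a$. It follows that $|P|\le a$, and that $|\partial_aP|\le3$ and $|\partial_bP|\le5/\sqrt a$ wherever these derivatives exist. A change of size $s$ in $b$ therefore changes $P$ by at most

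$$\min\{2a,\,5s/\sqrt a\}\le(2a)^{1/3}(5s/\sqrt a)^{2/3}\le4s^{2/3}.$$

Thus $f$ has modulus $O(s^{2/3})$.

*Conditions (1) and (2).* By homogeneity in $e$,

$$f(x,y)+D_xf(x,y;e)=\|e\|^2-6W,$$

where $W$ is the right derivative at $t=0$ of $p(x+te)M(\sqrt{a+te_1}\,e_1,e_2)$. If $a=0$, one of the two factors vanishes for small $t$, so $W=0$. If $a>0$, put $u=\sqrt a\,e_1$, $v=e_2$, $M=M(u,v)$ and $\rho=4b/a^{3/2}$. Then

$$W=Dp(x;e)\,M+p(x)\frac{(M^+)^2}{2a^{3/2}}.$$

This is continuous in $e$, which proves (2). Moreover, either $W=0$, or $\rho\le1$ and

$$aW=\big[(\tfrac12+\rho)u-4v\big]M+\tfrac{1-\rho}2(M^+)^2\le\tfrac32|u||M|-4M^2\le\tfrac9{64}u^2.$$

Hence $6W\le e_1^2$, which proves (1).

*Failure of descent.* On $C$ we have $f(0,y)=-y_1$. So $0$ is not a solution, $y_\alpha(0)=(1,0)$ and $\varphi_\alpha(0)=1-\alpha/2$. For $x=(t,0)$ and $y=(1,(1-t)\sqrt t)$ we find $f(x,y)=-(1-t)(1+2t)$ and $h(x,y)\le\frac12$. The inequality follows. ■

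Thus [8, Theorem 4.2] needs an additional regularity assumption. Its proof uses Danskin's formula, which is not valid for every continuous member of $\mathcal A$.

## 3. Upper Semicontinuous Equilibrium Problems

In view of Theorem 2.3, less regular bifunctions call for a different gap function. For $g\in\mathcal U$ and $K>0$ we consider

$$g_K(x,y)=\max_{z\in C}\{g(z,y)-K\|z-x\|\}.$$

This is the classical Pasch–Hausdorff envelope [16, Example 9.11], taken from above and in the first variable only. The next result shows that a finite $K$ already preserves the solution set exactly, although $g_K\ne g$ in general.

**Theorem 3.1.** *Let $g\in\mathcal U$, let $G$ bound its subgradients as in Theorem 1.1, and let $K>G$. Then*

(*i*) *$g_K$ belongs to $\mathcal U$, has modulus $Ks$ and satisfies $g_K\ge g$; if $g$ has modulus $Ks$, then $g_K=g$ on $C\times C$;*

(*ii*) *the equilibrium problems for $g$ and $g_K$ have the same solutions;*

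(*iii*) *if $g$ is star-concave, so is $g_K$.*

*Proof.* The envelope is a maximum of functions which are convex in $y$ and $K$-Lipschitz in $x$. The choice $z=x$ gives $g_K\ge g$. This choice is optimal for $y\in C$ if $g$ has modulus $Ks$. Since $g(z,x)\le G\|z-x\|$, we also have $g_K(x,x)=0$. This proves (*i*).

Every solution for $g$ is a solution for $g_K$, because $g_K\ge g$. Conversely, suppose that $g(x,y)<0$ for some $y\in C$. For $s\in(0,1]$ and $z\in C$, convexity gives

$$g(z,x+s(y-x))\le(1-s)g(z,x)+sg(z,y)\le G\|z-x\|+sg(z,y).$$

Therefore

$$g_K(x,x+s(y-x))\le s\max_{z\in C}\Big\{g(z,y)-\frac{K-G}{s}\|z-x\|\Big\}.$$

The function $g(\cdot,y)$ is bounded above on $C$ and is smaller than $g(x,y)/2$ near $x$. So the maximum is negative for small $s$, which proves (*ii*).

Finally, let $z$ attain the maximum defining $g_K(x,y)$. Testing with $z+t(y-z)$ we obtain

$$g_K(x+t(y-x),y)\ge g(z+t(y-z),y)-K(1-t)\|z-x\|\ge(1-t)g_K(x,y).$$

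This proves (*iii*). ■

## 4. Diagonally Monotone Equilibrium Problems

Since discontinuous bifunctions are now allowed, we may replace $f\in\mathcal U$ by

$$\hat f(x,y)=D_yf(x,x;y-x)=\max_{v\in\partial_yf(x,x)}\langle v,y-x\rangle=\inf_{s>0}\frac{f(x,x+s(y-x))}{s}.$$

The last expression and Theorem 1.1 show that $\hat f\in\mathcal U$. We have $\hat f\le f$, and the subgradients of $\hat f$ obey the same bound $G$. By the optimality condition for convex programs, the problems for $f$ and $\hat f$ have the same solutions.

**Definition 4.1.** A bifunction $f\in\mathcal U$ is called *diagonally monotone* on $C$ if, with $x_t=x+t(y-x)$,

$$D_yf(x_t,x_t;y-x)\ge D_yf(x,x;y-x),\qquad\forall x,y\in C,\ t\in[0,1).\tag{5}$$

Since $y-x_t=(1-t)(y-x)$, condition (5) says exactly that $\hat f$ is star-concave. Apart from the endpoint $t=1$, it is the relaxed one-sided Lipschitz condition [9], with constant zero, for the map $x\mapsto-\partial_yf(x,x)$. The iterative methods for such maps in [3, 15] assume Lipschitz continuity and a negative constant.

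**Theorem 4.1.** *A bifunction $f\in\mathcal U$ is diagonally monotone in each of the following cases:*

(*a*) *$f$ is star-concave;*

(*b*) *$f$ is monotone, i.e. $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;*

(*c*) *$f\in\mathcal A$ is D-monotone in the sense of [8], i.e. $D_xf(x,y;y-x)\ge D_yf(x,y;x-y)$ for all $x,y\in C$.*

*Proof.* Put $d=y-x$ and $\sigma(t)=D_yf(x_t,x_t;d)$. Fix $t\in(0,1)$.

(*a*) For $s\in(t,1]$, condition (3) for the pair $(x,x_s)$ gives

$$\frac{f(x_t,x_s)}{s-t}\ge\frac{f(x,x_s)}s\ge\sigma(0).$$

Letting $s\downarrow t$ we obtain $\sigma(t)\ge\sigma(0)$.

(*b*) Convexity gives $f(x,x_t)\ge t\sigma(0)$ and $f(x_t,x)\ge-t\sigma(t)$. It suffices to add these inequalities.

(*c*) The function $k(s,r)=f(x_s,x_r)$ is continuous in $s$ and uniformly Lipschitz in $r$. Hence it is continuous on $[0,1]^2$. For $s<r<1$ and small $\tau,\eta>0$, convexity in $r$ gives

$$\frac{k(s+\tau,r+\tau)-k(s,r)}\tau\ge\frac{k(s+\tau,r)-k(s,r)}\tau+\frac{k(s+\tau,r)-k(s+\tau,r-\eta)}\eta.$$

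Let first $\tau\downarrow0$ and then $\eta\downarrow0$. The right side tends to $D_xf(x_s,x_r;d)-D_yf(x_s,x_r;-d)\ge0$.

So, for $0<\lambda<1-t$, the continuous function $s\mapsto k(s,s+\lambda)$ has a nonnegative lower right Dini derivative on $[0,t]$. Consequently $k(t,t+\lambda)\ge k(0,\lambda)$. Divide by $\lambda$ and let $\lambda\downarrow0$. ■

None of these implications can be reversed. On $[0,1]$, the bifunction $|y-x|+x(y-x)^2$ is diagonally monotone but satisfies none of (*a*)–(*c*). It also has no Minty solution, that is, no $\bar x\in C$ with $f(\cdot,\bar x)\le0$ on $C$.

For $g\in\{f,\hat f\}$ and $K>G$ we define

$$\psi_\alpha(x)=-\min_{y\in C}\{g_K(x,y)+\alpha h(x,y)\},$$

and we denote the minimizer by $\tilde y_\alpha(x)$ when $\alpha>0$. The following is our main result.

**Theorem 4.2.** *Let $f\in\mathcal U$ be diagonally monotone and let $K>G$. Take $g=\hat f$; if $f$ is star-concave, $g=f$ is also allowed. Then each $\psi_\alpha$, $\alpha\ge0$, is a Lipschitz gap function for (EP), and*

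$$D^+\psi_\alpha(x;\tilde y_\alpha(x)-x)\le-\psi_0(x)+\alpha H,\qquad\forall x\in C,\ \alpha>0.\tag{6}$$

*In particular, if $x\in C$ does not solve (EP), then $\tilde y_\alpha(x)-x$ is a descent direction for $\psi_\alpha$ at $x$ whenever $0<\alpha<\psi_0(x)/H$. If $g=f$ has modulus $Ks$, then $\psi_\alpha=\varphi_\alpha$ and $\tilde y_\alpha=y_\alpha$.*

*Proof.* In both cases $g$ belongs to $\mathcal U$, is star-concave and has the same solutions as $f$. By Theorem 3.1, $g_K$ inherits these three properties and has modulus $Ks$. Hence $\psi_\alpha$ is Lipschitz, and it is a gap function by Theorem 1.1. Theorem 2.2(*a*), applied to $g_K$, gives (6). The last assertion follows from Theorem 3.1(*i*). ■

Diagonal monotonicity is preserved when $C$ is replaced by a segment in $C$, and when a term $\langle c,y-x\rangle$ is added to $f$. It is also necessary if (6) is to survive these two operations.

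**Theorem 4.3.** *Suppose that $f\in\mathcal U$ is not diagonally monotone. Then there are $c\in\mathbb R^n$ and a segment $S\subseteq C$ such that (6) fails for the bifunction $f(x,y)+\langle c,y-x\rangle$ on $S$. It fails for both choices of $g$, every admissible $K$ and every sufficiently small $\alpha>0$.*

*Proof.* With the notation of the proof of Theorem 4.1, there are $x,y\in C$ and $\tau\in(0,1)$ such that $\sigma(\tau)<\sigma(0)$. After adding a suitable linear term, we may assume that $\sigma(0)=0$.

The function $\sigma(t)=\hat f(x_t,y)/(1-t)$ is upper semicontinuous. So there is a largest $t_0\in[0,\tau]$ with $\sigma(t_0)\ge0$, and $t_0<\tau$. Take $S=[x_{t_0},x_\tau]$. On $S$ the point $x_{t_0}$ is a solution, while $x_t$ is not a solution for $t_0<t<\tau$.

Fix $t_1\in(t_0,\tau)$, put $\eta=\psi_0(x_{t_1})/3>0$, and let $\alpha H<\eta$. Then $\psi_\alpha(x_{t_0})=0$ and $\psi_\alpha(x_{t_1})\ge2\eta$. Let $t_2$ be the largest $t\in[t_0,t_1]$ such that $\psi_\alpha(x_t)=\eta$. For $t_0\le s\le t_2$ we have

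$$g_K(x_{t_2},x_s)\ge\hat f(x_{t_2},x_s)\ge-(t_2-s)\sigma(t_2)\ge0.$$

Hence $\tilde y_\alpha(x_{t_2})-x_{t_2}$ is a positive multiple of $d$. By the choice of $t_2$, the left side of (6) at $x_{t_2}$ is nonnegative. The right side is at most $-\eta+\alpha H<0$, because $\psi_0\ge\psi_\alpha$. ■

## 5. A Solution Method for Diagonally Monotone Equilibrium Problems

Computing $g_K$ requires a maximization which is not concave in general. We now give a method which avoids it, by applying the descent step to a finite set of nearby points.

Certifying a point through its neighbours is an idea of Goldstein [10]. The inner loop below is the follow-the-leader scheme for strongly convex losses [11], with the weights of [12]. The passage between stages is the recursive regularization of [1]. The new ingredient is the contraction inequality (8).

Let $g\in\mathcal U$ be star-concave, with a known subgradient bound $G$. An *evaluation* at $(z,y)\in C\times C$ returns an affine function $w\mapsto g(z,y)+\langle v,w-y\rangle$, with any $v\in\partial_yg(z,y)$. For $g=\hat f$, this amounts to finding a *directional subgradient*, that is, a vector $v\in\partial_yf(z,z)$ which maximizes $\langle v,y-z\rangle$.

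A *bundle* is a finite family $(\lambda_i,z_i,\ell_i)$. The weights $\lambda_i$ are positive with sum one, $z_i\in C$, and $\ell_i$ is an affine minorant of $g(z_i,\cdot)$ with $\|\nabla\ell_i\|\le G$. We put

$$x=\sum\lambda_iz_i,\qquad V=\sum\lambda_i\|z_i-x\|^2,\qquad\ell=\sum\lambda_i\ell_i.$$

Given an integer $m\ge2$, a number $\alpha>0$ and a point $a\in C$, let

$$t=\frac1m,\quad N=4m^3,\quad\beta=\frac{\alpha m^2}2,\quad\Delta=\frac{G^2}\beta,\quad q(y)=\frac\alpha2\|y-a\|^2.$$

Let $\bar y$ minimize $\ell+q$ over $C$. The role of the gap function is played by

$$\Psi=\sum\lambda_iq(z_i)-(\ell+q)(\bar y)+\frac\beta2V+\Delta.$$

A *round* starts from $c=x+t(\bar y-x)$ and $L_0=\ell$. For $k=1,\dots,N$ it performs the following steps.

1. Let $y_k$ minimize $L_{k-1}+q$ over $C$. This is the projection of $a-\nabla L_{k-1}/\alpha$ onto $C$.
2. Put $w_i=z_i+t(y_k-z_i)$. Choose $i$ maximizing $(1-t)\ell_i(y_k)-q(w_i)-\frac\beta2\|w_i-c\|^2$, and set $z'_k=w_i$.
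3. Let $\ell'_k$ be an evaluation at $(z'_k,y_k)$, and set $L_k=L_{k-1}+\frac2{k+1}(\ell'_k-L_{k-1})$.

The round returns the bundle $(\lambda'_k,z'_k,\ell'_k)$, where $\lambda'_k=2k/(N(N+1))$. Primes refer to this new bundle. In particular, $\ell'=L_N$.

**Theorem 5.1.** *If $g\in\mathcal U$ is star-concave, then every bundle satisfies*

$$\Psi\ge\frac\alpha2\|\bar y-x\|^2+\Big(\frac\alpha2+\frac\beta4\Big)V,\tag{7}$$

*and after one round*

$$\Psi'+\frac\beta2\|x'-c\|^2\le(1-t)\Psi+2t\Delta.\tag{8}$$

*Proof.* Strong convexity gives

$$(\ell+q)(y)\ge(\ell+q)(\bar y)+\frac\alpha2\|y-\bar y\|^2,\qquad\forall y\in C.\tag{9}$$

Moreover $\sum\lambda_iq(z_i)=q(x)+\frac\alpha2V$ and

$$\ell(x)\le\sum\lambda_ig(z_i,x)\le G\sqrt V\le\frac\beta4V+\Delta.$$

Together with (9) at $y=x$, these relations prove (7).

Fix $k$. For the index $i$ chosen in step 2, star-concavity gives $\ell'_k(y_k)=g(w_i,y_k)\ge(1-t)\ell_i(y_k)$. The maximum in step 2 is at least the average with weights $\lambda_i$. For this average we use

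$$\sum\lambda_iq(w_i)\le(1-t)\sum\lambda_iq(z_i)+tq(y_k),$$

$$\sum\lambda_i\|w_i-c\|^2=(1-t)^2V+t^2\|y_k-\bar y\|^2.$$

By (9) and $\beta t^2=\alpha/2\le(1-t)\alpha$, we obtain

$$\begin{aligned}&(\ell'_k+q)(y_k)-q(z'_k)-\frac\beta2\|z'_k-c\|^2\\&\quad\ge(1-t)\Big[(\ell+q)(y_k)-\sum\lambda_iq(z_i)-\frac\beta2V\Big]-\frac{\beta t^2}2\|y_k-\bar y\|^2\\&\quad\ge-(1-t)(\Psi-\Delta).\end{aligned}\tag{10}$$

Now put $\mu_k=\min_C(L_k+q)$ and $\gamma_k=2/(k+1)$. The gradient of $L_k-L_{k-1}$ has norm at most $2\gamma_kG$. So, for $y\in C$,

$$(L_k+q)(y)\ge(L_k+q)(y_k)+\frac\alpha2\|y-y_k\|^2-2\gamma_kG\|y-y_k\|.$$

Hence

$$\mu_k\ge(1-\gamma_k)\mu_{k-1}+\gamma_k(\ell'_k+q)(y_k)-\frac{2\gamma_k^2G^2}\alpha.$$

Multiplying by $k(k+1)/2$ and summing over $k$, we get

$$\mu_N\ge\sum\lambda'_k(\ell'_k+q)(y_k)-\frac{8G^2}{\alpha N}.$$

The last fraction equals $t\Delta$. We insert (10) and use $\sum\lambda'_k\|z'_k-c\|^2=V'+\|x'-c\|^2$. This gives

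$$\Psi'-\Delta+\frac\beta2\|x'-c\|^2\le(1-t)(\Psi-\Delta)+t\Delta,$$

which is (8). ■

The method starts from any $x^0\in C$. The initial bundle consists of $x^0$ and an evaluation at $(x^0,x^0)$. We take $a=x^0$ and choose $\alpha$ so that $\beta=G/R$.

A *stage* consists of $3m$ rounds. Between two stages we keep the bundle, replace $a$ by $(a+x)/2$ and double $\alpha$. Thus $\beta$ is doubled and $\Delta$ is halved.

**Theorem 5.2.** *Let $f$, $g$ and $K$ be as in Theorem 4.2, and let $0<\varepsilon\le GR$ and $0<\delta\le R$. Let $J$ be the least positive integer for which $m=\lceil50JGR/\varepsilon\rceil$ satisfies $2^J\ge28m^3R/\delta$. After $J$ stages the bundle satisfies*

$$\max_i\|z_i-x\|\le\delta,\qquad\sum\lambda_ig(z_i,y)\ge-\varepsilon,\quad\forall y\in C.\tag{11}$$

*Consequently $\psi_0(x)\le\varepsilon+K\delta$. If $f$ has modulus $\omega$, then also $\varphi_0(x)\le\varepsilon+\omega(\delta)$. The numbers of evaluations and of projections are each at most*

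$$1+12Jm^4=O\Big(\Big(\frac{GR}\varepsilon\Big)^4\log^5\frac{2GR^2}{\varepsilon\delta}\Big),$$

*with an absolute implied constant.*

*Proof.* We claim that each stage starts with $\Psi\le18\Delta$ and ends with $\Psi\le3\Delta$. Initially $\Psi\le GR+\Delta=2\Delta$. By (8),

$$\Psi'-2\Delta\le(1-t)(\Psi-2\Delta).$$

So a stage which starts with $\Psi\le18\Delta$ keeps this bound, and ends with $\Psi\le(2+16e^{-3})\Delta\le3\Delta$.

Between stages, $q$ is replaced by $q+\frac\alpha2\|\cdot-x\|^2$, up to a constant which does not affect $\Psi$. In terms of the old parameters, $\Psi$ therefore increases by at most $\frac{\alpha+\beta}2V$, which is at most $2\Psi$ by (7). Its new value is at most $9\Delta$, that is, $18$ times the new $\Delta$. The claim follows by induction.

Next we bound the displacement of $x$ during a stage. In each round $x'-x=t(\bar y-x)+(x'-c)$, and (7) gives $\|\bar y-x\|\le6\sqrt{\Delta/\alpha}$. Summing (8) over the stage gives $\frac\beta2\sum\|x'-c\|^2\le24\Delta$. By the Cauchy–Schwarz inequality and $\beta\ge m\alpha$, the displacement is at most

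$$18\sqrt{\Delta/\alpha}+12\sqrt{m\Delta/\beta}\le30\sqrt{\Delta/\alpha}.$$

Since $\sqrt{\alpha\Delta}=\sqrt2\,G/m$, the vector $\nabla q(x)=\alpha(x-a)$ changes by at most $43G/m$ in a stage. It is initially zero, and it does not change between stages. At the end, (7) gives $\alpha\|\bar y-x\|\le\sqrt{6\alpha\Delta}\le4G/m$. Therefore

$$\|\nabla q(\bar y)\|\le47JG/m.$$

The final bound $\Psi\le3\Delta$ also gives

$$\ell(\bar y)\ge q(x)-q(\bar y)-2\Delta\ge\langle\nabla q(\bar y),x-\bar y\rangle-2\Delta.$$

In the last stage $\beta=2^{J-1}G/R$, so $2\Delta\le GR/m$. By the optimality of $\bar y$, for every $y\in C$,

$$\ell(y)\ge\ell(\bar y)-\langle\nabla q(\bar y),y-\bar y\rangle\ge\langle\nabla q(\bar y),x-y\rangle-2\Delta\ge-\frac{48JGR}m\ge-\varepsilon.$$

Furthermore, (7) gives $V\le12\Delta/\beta=48\cdot4^{-J}R^2$. All the weights are at least $N^{-2}$, so

$$\|z_i-x\|\le N\sqrt V\le28m^32^{-J}R\le\delta.$$

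This proves (11).

The two gap estimates follow by averaging the inequalities $g_K(x,y)\ge g(z_i,y)-K\delta$ and $f(x,y)\ge g(z_i,y)-\omega(\delta)$. The second of these uses $f\ge g$. Finally, there are $3mJ$ rounds of $4m^3$ steps each, and $J=O(\log(2GR^2/(\varepsilon\delta)))$. ■

With $K=2G$ and $\delta=\varepsilon/(2G)$, the method reaches $\psi_0(x)\le2\varepsilon$ after $O((GR/\varepsilon)^4\log^5(2GR/\varepsilon))$ evaluations, for every diagonally monotone $f\in\mathcal U$. Since $\psi_0$ is a continuous gap function, every cluster point of the outputs as $\varepsilon\to0$ solves *(EP)*.

If $f$ also has a Hölder modulus, the same order in $\varepsilon$ suffices for the original gap $\varphi_0$, with a constant depending on that modulus. This holds for every positive Hölder exponent, including those for which Theorem 2.3 shows that the classical direction can fail. We do not know whether the exponent $4$ can be lowered.
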